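# DEEP TAPERING LOGISTIC NETWORKS WITH QUANTIZED WEIGHTS AND PERTURBED THRESHOLDS CAN BE LOADED FROM MEMBERSHIP QUERIES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

J. Šíma proved that loading J.S. Judd's deep triangular architecture is NP-complete for certain Boolean nodes. We ask whether depth remains an obstacle when the nodes are logistic and the learner may ask a teacher network for its one-bit response to real stimuli. We consider tapering networks, whose layers become successively narrower and whose weight matrices satisfy explicit rank conditions. They include Judd's triangle with nonzero weights, may be fully connected, and can simulate every Boolean circuit. The weights are fractions with a common denominator, and the numerators, the denominator and the thresholds are bounded by $M$. The thresholds must avoid a set of measure $2^{-k}$. Given one item of each class, our randomized algorithm finds the architecture and all hidden weights exactly, up to the usual symmetries. It returns a network that agrees with the teacher on every stimulus in $[-1,1]^n$ of a prescribed bit length. Its time is polynomial in the size of the network, $M$, $k$ and that bit length, with an exponent independent of the depth.

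## 1. The Relevance of Queries to the Loading Problem

Judd (1990) modelled supervised learning by the loading problem: configure a given architecture so that it performs a given task. To isolate the effect of depth he proposed a triangular architecture, in which every layer is one node narrower than the layer below. Šíma (1994) proved that loading it is NP-complete for node functions such as OR and NAND, and asked about richer node function sets. Windisch (2005) obtained a similar result for pyramidal architectures.

Baum (1991a) objected that a real learner has more freedom than this model allows. In another paper (Baum 1991b) he showed that some shallow threshold networks can be learned efficiently from examples and membership queries. The question left by this debate is whether such freedom also overcomes depth, particularly for the logistic nodes of back propagation.

Much is known about what *determines* a deep sigmoidal network. Fefferman (1994) proved that the real-valued function of a generic network determines its architecture and weights. Grohs and Trödler (2026) showed that a number of real values linear in the number of parameters determines the function stably on compact sets of regular parameters. These results do not give efficient algorithms. For pyramidal smooth networks, Fiedler et al. (2021) recover certain products of weights from second derivatives and complete the identification heuristically. Daniely and Granot (2023) proved a polynomial bound for a class of ReLU networks of depth three. Tang et al. (2026) recover deep input-convex polynomial networks, with an exponent that grows with the depth. All these works observe real outputs.

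For deep ReLU networks there are layer-by-layer extraction methods (Carlini et al. 2020; Rolnick and Kording 2020), including one that observes only the class (Carlini et al. 2024). They locate the corners of a piecewise linear function, and a logistic network has none.

We give a polynomial time algorithm for logistic networks of unbounded depth that observes only the response bit. To our knowledge, no such bound has been published for fully connected logistic networks, even with real outputs. The algorithm needs four assumptions:

- The layers taper, in the sense defined in Section 2.
- The weights are quantized. The time is polynomial in the magnitude of their numerators and denominator, rather than in their bit length.
- The thresholds avoid a small exceptional set. An exponentially small random perturbation achieves this, as in smoothed analysis (Spielman and Teng 2004). The weights are not perturbed.
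- One item of each class is given, and queries with polynomially many bits are answered without noise.

The idea comes from the shape of Judd's triangle. If a layer is followed by a narrower one, its outputs can move in some direction without any later node noticing. This motion defines a vector field on the inputs of the layer that is tangent to the decision boundary. The field is a short sum of exponentials whose frequencies are the weights of the layer, *however deep the rest of the network is*. For quantized weights, its restriction to a suitable plane can be found by solving linear equations. The main work is to prove that these equations have no other solutions, and that each layer causes only an additive loss of precision.

Locating a boundary by bisection is due to Baum (1991b), and peeling off one layer at a time is the plan of the ReLU methods above. Constant vector fields orthogonal to the gradient have long been used to find the span of the first layer (Fornasier et al. 2012). Our linear equations are of Hermite–Padé type, and their analysis uses a theorem of Ax (1971).

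The exponent of our polynomial is large, and we make no practical claim. Networks with layers of equal width and networks with arbitrary real weights remain open.

## 2. The Loading Problem for Tapering Architectures

Let $\sigma(u)=1/(1+e^{-u})$, applied to vectors coordinatewise. A **network** with $L\ge1$ hidden layers and widths $n_0,\dots,n_L,n_{L+1}=1$ computes
$$y^0=x,\qquad y^\ell=\sigma(W_\ell y^{\ell-1}+\theta_\ell)\quad(1\le \ell\le L),\qquad f(x)=W_{L+1}y^L+\theta_{L+1}.$$
Its **response** to the **stimulus** $x\in\mathbb R^{n_0}$ is 1 if $f(x)\ge0$, and 0 otherwise. The network is **tapering** if

(i) every $W_\ell$ has linearly independent rows;

(ii) for $2\le\ell\le L+1$, no column of $W_\ell$ is zero, and deleting any one column does not lower the rank.

These conditions imply $n_0\ge n_1>n_2>\dots>n_L\ge2$, and for such widths they hold for matrices in general position. In **Judd's triangular architecture** each $W_\ell$ is a bidiagonal matrix with one more column than rows. Both conditions hold whenever its connections have nonzero weights.

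A network is **within the bounds** $N,M,Q$, which are positive integers with $Q\le M$, if:

- it has at most $N$ inputs and nodes in total;
- each $QW_\ell$ is an integer matrix with entries in $[-M,M]$;
- its thresholds are real numbers in $[-M,M]$.

A **relabelling** permutes the nodes of each hidden layer and replaces some of their outputs $y$ by $1-y$. Since $\sigma(-u)=1-\sigma(u)$, this is done without changing $f$ by changing signs and adjusting thresholds. No learner can detect a relabelling.

A **$B$-bit stimulus** is a point of $[-1,1]^{n_0}$ whose coordinates are multiples of $2^{-B}$. A **task** is a finite set of items, each consisting of a $B$-bit stimulus and a response bit.

An **instance** of loading with membership queries consists of positive integers $N,M,Q,B,k,p$ and a task $T$ in which both responses occur. (A task with only one response is performed by a constant.) The task is performed by an unknown tapering network within the bounds $N,M,Q$, called the **teacher**. A **membership query** returns the teacher's response to any rational stimulus. The parameter $k$ controls the exceptional set of thresholds, and $p$ is the desired precision. The depth and the hidden widths are not given.

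Put $\nu=N+M+B+k$. A quantity is **moderate** if its absolute value or norm is at most $2^{\nu^C}$, and **visible** if it is at least $2^{-\nu^C}$. Here $C$ is an absolute constant that may differ between occurrences. There are finitely many occurrences, so the algorithm may use these bounds. None of them depends on $p$ or on the working precision.

We write $W^+=W^T(WW^T)^{-1}$. For the teacher's matrices, $W^+$ is moderate by Cramer's rule.

## 3. The Tractability of Loading Tapering Architectures

The algorithm works near one point $x^0$ of the decision boundary, called the **base point**. The vector $y$ of all hidden outputs at that point is the **state**. For fixed weights, every vector with entries in $(0,1)$ is the state for a suitable choice of thresholds.

Stage $\ell$ recovers layer $\ell$. Within a stage we write $W=W_\ell$, of size $m\times n$, and $V=W_{\ell+1}$, of size $r\times m$. We put $K=\ker V$ and denote the state of layer $\ell$ by $y_1,\dots,y_m$.

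Let $g(\Delta)=g_\ell(\Delta)$ be the change of $f$ when the outputs of layer $\ell-1$ are shifted by $\Delta\in\mathbb R^n$ from their values at the base point. This function depends only on the weights and the state.

By the chain rule, a derivative of $f$ with respect to the output of a node is a sum over the paths from that node to the top. Each path contributes the product of its weights and of the factors $y_w(1-y_w)$ for the later hidden nodes $w$ on it. Distinct paths give distinct monomials in these factors, and by (ii) every hidden node has a path of nonzero weight. Hence, for a hidden node, this derivative is a nonzero polynomial in the outputs of the later nodes. We call this the *path expansion*.

Put $R=4N^4$ and $D=NM(R+1)$. Let $A_i$ be the rows of $QW$. For $v,v'\in\{1,\dots,R+1\}^n$ define the **frequencies**
$$\lambda_i=(A_i\cdot v,\;A_i\cdot v')\in\mathbb Z^2\cap[-D,D]^2 .$$
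The pair $(v,v')$ is **admissible** if the $\lambda_i$ are pairwise linearly independent.

Fix an admissible pair and consider the plane $\Delta=Q(tv+sv')$. Write $z=(e^t,e^s)$ and $z^\alpha=e^{\alpha_1t+\alpha_2s}$. With $c_i=y_i/(1-y_i)$, node $i$ has output $c_iz^{\lambda_i}/(1+c_iz^{\lambda_i})$ on this plane. The derivative of $\sigma$ at this node is $1/\psi_i$, where
$$\psi_i=2+c_iz^{\lambda_i}+c_i^{-1}z^{-\lambda_i}.$$

The Newton polygon of a Laurent polynomial is the convex hull of its exponents. The polygon of a product is the Minkowski sum of the polygons of the factors. In particular, the $\psi_i$ are pairwise coprime.

A vector $X=\sum_\alpha X_\alpha z^\alpha$ of real Laurent polynomials, with $X_\alpha\in\mathbb R^n$, is a **symmetry** if
$$(WX)_i=\psi_i\kappa_i\quad(i=1,\dots,m),\qquad \kappa=\sum_\alpha\kappa^{(\alpha)}z^\alpha,\quad \kappa^{(\alpha)}\in K. \tag{1}$$
The derivative of the outputs of layer $\ell$ in the direction $X$ is then $\kappa$, and $V\kappa=0$. Therefore $X\cdot\nabla g=0$ on the plane.

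For example, let $W$ be the identity matrix of order 3, and let the next layer read the sum of the first two outputs and the sum of the last two. Then $K$ is spanned by $(1,-1,1)$, and $X=(\psi_1,-\psi_2,\psi_3)$ is a symmetry whatever the later layers do. Its exponents reveal the $\lambda_i$, and its coefficients reveal the $c_i$.

Let $\mathcal S_d$ be the space of symmetries whose exponents lie in the disc $|\alpha|^2\le d$. By the Minkowski sum rule, the exponents of $\psi_i\kappa_i$ lie in this disc exactly when
$$|\alpha\pm\lambda_i|^2\le d\quad\text{for both signs and every exponent }\alpha\text{ of }\kappa_i. \tag{2}$$
A symmetry is specified by $\kappa$ and by its component in $\ker W$. Thus $\dim\mathcal S_d$ does not depend on the state.

Write $g_t,g_s$ for the derivatives of $g$ along the plane. A state is **regular** if $g_s(0)\neq0$. By the path expansion, $g_s(0)$ is a nonzero polynomial in the state. At a regular state, the equation $g=0$ defines an analytic arc $\Gamma$ through the origin of the plane, parametrized by $t$. We use two kinds of **lists** of functions on $\Gamma$:

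- A *gradient list* consists of the functions $z^\alpha\,\partial_jg/g_s$ with $1\le j\le n$ and $|\alpha|^2\le d$, for an integer $0\le d\le2D^2$.
- A *monomial list* consists of the functions $z^\alpha$ with $\alpha\in[0,d_1]\times[0,d_2]$, for integers $0\le d_1,d_2\le ND$.

A **relation** of a list is a real linear combination of its members that vanishes on $\Gamma$. The relations of a gradient list always include $\mathcal S_d$. We first show that at some state there are no others.

**Lemma 1**

*Let $\ell<L$ and let $(v,v')$ be admissible. For each gradient list there is a regular state at which its space of relations is $\mathcal S_d$. For each monomial list there is a regular state at which it has no nonzero relation.*

**Proof:**

We use the following theorem (Ax 1971). If holomorphic germs $F_1,\dots,F_r$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(F_1,\dots,F_r,e^{F_1},\dots,e^{F_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

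Since $\ell<L$, we have $r\ge2$. Let $F_a(\Delta)$ be row $a$ of $V$ applied to the outputs of layer $\ell$. Let $H$ express $f$ as a function of the outputs of layer $\ell+1$. By the path expansion, the thresholds above layer $\ell+1$ can be chosen so that all $\partial_aH(0)$ are nonzero.

Give node $a$ of layer $\ell+1$ the threshold $\log(\varepsilon b_a)-F_a(0)$, where $b_a>0$. As $\varepsilon\to0$,
$$g/\varepsilon\longrightarrow G-G(0),\qquad G=\sum_a\beta_aE_a,\quad E_a=e^{F_a-F_a(0)},\quad \beta_a=b_a\,\partial_aH(0),$$
uniformly on a complex neighbourhood of $\Delta=0$. If $G_s(0)\ne0$, the arcs and the listed functions converge as well. Linear independence of finitely many functions persists under a small perturbation. It therefore suffices to prove both assertions for $G-G(0)$, with suitable $y_1,\dots,y_m$ and $\beta$. The vector $\beta$ ranges over an open orthant.

We choose these parameters so that $G(0)\ne0$, $G_s(0)\ne0$, and, for every nonzero $q\in\mathbb Z^r$, the Jacobian of $(G,q\cdot F)$ with respect to $(t,s)$ is nonzero at the origin. With $\mu=V^T\beta$ and $\mu'=V^Tq$, this Jacobian equals
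$$\sum_{i<j}(\mu_i\mu'_j-\mu_j\mu'_i)\,y_i(1-y_i)\,y_j(1-y_j)\,\det(\lambda_i,\lambda_j).$$
It is a nonzero polynomial in $(y,\beta)$. Indeed, $\beta$ can be taken independent of $q$, the matrix $V^T$ is injective, and all the determinants are nonzero. The quantities $G(0)=\sum_a\beta_a$ and $G_s(0)=\sum_i\mu_iy_i(1-y_i)\lambda_{i2}$ are also nonzero polynomials. Countably many nonzero polynomials cannot cover an open set with their zeros, so the choice is possible.

The Jacobian condition says that the $F_a$, restricted to the arc $G=G(0)$, are linearly independent over $\mathbb Q$ modulo constants. They are rational functions of $z$. By Ax's theorem, the functions $z_1,z_2,E_1,\dots,E_r$ on the arc generate a field of transcendence degree at least $r+1$. Their values lie in the irreducible variety
$$\mathbb C^2\times\Big\{E:\ \sum_a\beta_aE_a=G(0)\Big\}$$
of dimension $r+1$, so they are Zariski dense in it. In particular, no nonzero polynomial in $z$ vanishes on the arc. This proves the second assertion.

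Now suppose that $X\cdot\nabla G=0$ on the arc. This means that
$$\sum_a\beta_aJ_a(z)E_a=0,\qquad\text{where}\quad J_a=\sum_iV_{ai}\frac{(WX)_i}{\psi_i}.$$
After denominators are cleared, the identity holds on the whole variety. A linear form in $E$ that vanishes on an affine hyperplane missing the origin is zero. Hence every $J_a$ is the zero rational function.

For each $i$ there is an $a$ with $V_{ai}\ne0$. Since the $\psi_i$ are pairwise coprime, $J_a=0$ implies that $\psi_i$ divides $(WX)_i$. The quotients $\kappa_i$ satisfy $V\kappa=0$, which is (1). □

At the last hidden layer the arc is algebraic, and we use its equation instead. Let $\ell=L$ and $V=(a_1,\dots,a_m)$. On the plane put
$$P=g\prod_i(1-y_i+y_iz^{\lambda_i})=\sum_{I\subseteq\{1,\dots,m\}}\Big(\sum_{i\in I}a_i-\sum_ia_iy_i\Big)\prod_{i\in I}y_iz^{\lambda_i}\prod_{i\notin I}(1-y_i). \tag{3}$$
Let $Z$ be the Minkowski sum of the segments $[0,\lambda_i]$. Its edge vectors are exactly the $\pm\lambda_i$, and each of its vertices arises from a single set $I$. If none of the differences in parentheses in (3) is zero, then $Z$ is the Newton polygon of $P$.

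**Lemma 2**

*Let $\ell=L$ and let $(v,v')$ be admissible. There is a regular state at which $P$ has Newton polygon $Z$ and every Laurent polynomial vanishing on $\Gamma$ is a multiple of $P$.*

**Proof:**

Write $E_i=c_iz^{\lambda_i}$. Since $\lambda_1,\lambda_2$ are independent, there is a point $z^*\in(\mathbb C\setminus\{0\})^2$ with $E_1=E_2=-1$. Choose $c_3,\dots,c_m>0$ so that $E_j(z^*)\ne-1$ for $j\ge3$. For an indeterminate $\vartheta$ consider
$$P_\vartheta=\vartheta\prod_i(1+E_i)+\sum_ia_iE_i\prod_{j\ne i}(1+E_j).$$
The two coefficients of this linear polynomial in $\vartheta$ are coprime, because the $1+E_i$ are pairwise coprime and all $a_i\ne0$. By Gauss's lemma, $P_\vartheta$ is irreducible over $\mathbb C(\vartheta)$.

It vanishes at $z^*$, where its differential in $z$ is
$$-(a_1\,dE_2+a_2\,dE_1)\prod_{j\ge3}(1+E_j)\ne0.$$
If it split over the algebraic closure of $\mathbb C(\vartheta)$, its factors would be conjugate. They would all vanish at $z^*$, and the differential would be zero. So $P_\vartheta$ is absolutely irreducible.

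By the Bertini–Noether theorem (Fried and Jarden 2008), an absolutely irreducible polynomial over $\mathbb C(\vartheta)$ stays irreducible for all but finitely many complex values of $\vartheta$. We also exclude the finitely many values $-\sum_{i\in I}a_i$.

Choose a real point $(t,s)$ at which $\sum_ia_iE_i/(1+E_i)$ has a nonzero derivative in $s$ and takes a value $-\vartheta$ with $\vartheta$ not excluded. Take the state at that point. Its polynomial $P$ is $P_\vartheta$, up to a constant factor and a rescaling of $z$. Thus $P$ is irreducible and has polygon $Z$. A Laurent polynomial not divisible by $P$ has only finitely many common zeros with it, so it cannot vanish on $\Gamma$. □

We next transfer these conclusions to the teacher, with quantitative bounds. The operator $\delta=g_s\partial_t-g_t\partial_s$ acts on $\Gamma$ as $g_s\,d/dt$. Take any sublist $\varphi_1,\dots,\varphi_\rho$ of a list, omitting the denominator $g_s$ if there is one. Form the determinant
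$$\det(\delta^{i-1}\varphi_j)_{1\le i,j\le\rho}.$$
Because $\sigma'=\sigma(1-\sigma)$, this is a monomial in $z$ times a polynomial in the current outputs of the hidden nodes. We call the latter a **Wronskian polynomial**. Each application of $\delta$ raises the degree by at most $4N$ and multiplies the common denominator by at most $Q^{2N}$. Lists have polynomial length, so Wronskian polynomials have polynomial degree and moderate denominators.

Let $\mathcal P$ consist of all nonzero Wronskian polynomials, the polynomials $g_s(0)$, and the differences in (3). We include them for all stages, admissible pairs and relabellings. The number of members of $\mathcal P$ is moderate. A state is **good** if all members of $\mathcal P$ have visible values there, with the bound supplied by the next lemma.

**Lemma 3**

*Fix the weights. Outside a set of threshold vectors of Lebesgue measure at most $2^{-k}$, the following hold.*

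*(a) Every zero of $f$ on a segment joining two $B$-bit stimuli has a good state.*

*(b) The value $f(x)$ is visible at every $B$-bit stimulus $x$.*

**Proof:**

Let $U$ be a nonzero integer polynomial of degree at most $d\ge1$ in at most $N$ variables, and let $0<\gamma<1$. Then $|U|\ge\gamma^{Nd}$ on the unit cube outside a set of measure $2Nd\gamma$. To see this, factor $U$ in its last variable, exclude the points within $\gamma$ of a root, and apply induction to the leading coefficient.

Apply this to all members of $\mathcal P$, with denominators cleared, and call the excluded states bad. They have measure at most a moderate multiple of $\gamma$.

Fix $x\in[-1,1]^{n_0}$. The map from the hidden thresholds to the state at $x$ is injective. Its Jacobian is triangular with diagonal entries $y_w(1-y_w)$. These are visible, because every argument of $\sigma$ has absolute value at most $(N+1)M$. So the hidden thresholds that give a bad state at $x$ also have measure at most a moderate multiple of $\gamma$.

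Now fix a segment $x(\tau)$, $0\le\tau\le1$. By Fubini's theorem, the same bound holds for the set of bad pairs consisting of $\tau$ and the hidden thresholds. The point $x(\tau)$ is a zero of $f$ only if
$$\theta_{L+1}=-W_{L+1}y^L(x(\tau)).$$
For fixed hidden thresholds, the right side has a moderate Lipschitz constant in $\tau$. It therefore enlarges the measure of the set of bad $\tau$ by at most a moderate factor. Integrating over the hidden thresholds and summing over the moderately many segments, we find that (a) fails on a set of measure at most a moderate multiple of $\gamma$.

For a fixed stimulus, $|f(x)|<\gamma$ confines $\theta_{L+1}$ to an interval of length $2\gamma$. The same kind of bound follows for (b). None of the moderate factors depends on $\gamma$, so a visible $\gamma$ makes the total at most $2^{-k}$. □

From now on, $x^0$ is a zero of $f$ in $[-1,1]^{n_0}$ with a good state. We say that stage $\ell$ has **$\varepsilon$-accurate data** if $W_1,\dots,W_{\ell-1}$ are known exactly and $x^0,y^1,\dots,y^{\ell-1}$ are known within $\varepsilon$, for some relabelling. We always assume that $\varepsilon$ is below a sufficiently small visible bound. A quantity can be **estimated** if it can be computed from such data and membership queries, in time polynomial in $\nu$ and $\log(1/\varepsilon)$, with error at most a moderate multiple of $\varepsilon$.

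The linear dependence on $\varepsilon$ is essential. An error of $\sqrt\varepsilon$ would halve the precision at each layer and make the time exponential in the depth.

**Lemma 4**

*Let $w\in\mathbb Q^n$ be a known moderate vector of polynomial bit length, with $w\cdot\nabla g(0)$ visible. On a complex ball of visible radius there is a moderate holomorphic function $S$ with $S(0)=0$ and $g(\Delta+S(\Delta)w)=0$. At any given real point of the ball of half that radius, one can estimate $S(\Delta)$ and*
$$\nabla S(\Delta)=-\frac{\nabla g}{w\cdot\nabla g}\big(\Delta+S(\Delta)w\big).$$
*The sign of $w\cdot\nabla g(0)$ can also be found.*

**Proof:**

On the strip $|\operatorname{Im}u|\le1$ we have $|\sigma'|\le1$. Hence $f$ and $g$ are holomorphic and moderate on complex balls of visible radius around $x^0$ and $0$. Cauchy's estimates and the implicit function theorem give $S$.

For $j<\ell$ put
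$$\Psi_j(\Delta)=W_j^+\big(\sigma^{-1}(y^j+\Delta)-\sigma^{-1}(y^j)\big).$$
Shifting the inputs of layer $j$ by $\Psi_j(\Delta)$ shifts its outputs by $\Delta$. Therefore
$$g(\Delta)=f\big(x^0+\Psi_1\circ\dots\circ\Psi_{\ell-1}(\Delta)\big).$$
Every coordinate of the state is at visible distance from 0 and 1. So on a ball of visible radius each $\Psi_j$ has a moderate Lipschitz constant in $\Delta$ and $y^j$. Since $\Psi_j(0)=0$, the same holds for the composition of at most $N$ of them.

Define $\tilde g$ by the same formula, with the known rational approximations in place of $x^0$ and the $y^j$. It is a fixed holomorphic function, within a moderate multiple of $\varepsilon$ of $g$ on a ball of visible radius. By Rouché's theorem and Cauchy's estimates, its root function $\tilde S$ and the gradient $\nabla\tilde S$ are within a moderate multiple of $\varepsilon$ of $S$ and $\nabla S$, on a smaller visible ball.

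We can compute $\tilde S$ to *any* precision. Evaluate the argument of $f$ to $b$ bits and make a membership query there. The answer gives the sign of $\tilde g$ unless $|\tilde g|$ is at most a moderate multiple of $2^{-b}$. Along $w$, the function $\tilde g$ has a visible slope on an interval of visible length around its root. Bisection therefore finds $\tilde S$ within a moderate multiple of $2^{-b}$, and the answers at the ends of the interval give the sign of the slope.

Take $b\ge2\log_2(1/\varepsilon)$. Difference quotients with step $\varepsilon$ then give $\nabla\tilde S$ within a moderate multiple of $\varepsilon$. □

We will use a standard fact of numerical linear algebra. Suppose a moderate matrix of polynomial size can be estimated, and all its nonzero singular values are visible. Then the orthogonal projectors onto its kernel and its range can be estimated. One discards the singular values below half the known bound. The error in the projectors is at most a moderate multiple of the error in the matrix (Davis and Kahan 1970).

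**Lemma 5**

*Let $(v,v')$ be admissible. The orthogonal projector onto the space of relations of any list can be estimated. Moreover:*

*(a) If $\ell<L$, the relations of a gradient list form $\mathcal S_d$, and monomial lists have no nonzero relations.*

*(b) If $\ell=L$, the relations of a monomial list are the multiples of $P$ with exponents in its box.*

**Proof:**

Let $\rho$ be the largest dimension of the span of the list over all regular states. Choose a state attaining it and $\rho$ functions independent there. Independent analytic functions have a Wronskian that is not identically zero. On $\Gamma$, their Wronskian in $t$ differs from their Wronskian polynomial only by a monomial in $z$ and a power of $g_s$. So this polynomial is nonzero and belongs to $\mathcal P$.

At the teacher's good state, the Wronskian of the same $\rho$ functions at $t=0$ is consequently visible. In particular, the space of relations at that state has the least dimension attained at any regular state.

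Part (a) now follows from Lemma 1, since $\mathcal S_d$ always consists of relations and has constant dimension. For (b), goodness ensures that $P$ has polygon $Z$. The dimension of the space of its multiples in a box depends only on $Z$ and the box. These multiples are relations, so Lemma 2 gives equality.

It remains to compute the projector. Let the list be $\varphi_1,\dots,\varphi_J$, and form the matrix
$$\Phi=\big(\varphi_j(ih)\big)_{0\le i<J,\;1\le j\le J}.$$
For a sufficiently small visible $h$, its entries can be estimated by Lemma 4, with $w=Qv'$ and $\Delta=Qihv$.

The $\varphi_j$ are holomorphic and moderate on a disc of visible radius, so their derivatives of order at most $J$ are moderate near 0. The Wronskian matrix of the chosen $\rho$ functions thus has moderate entries and a visible determinant. Its least singular value is therefore visible.

Replacing each derivative by the forward difference quotient with step $h$ changes this matrix by at most a moderate multiple of $h$. Fix a visible $h$ so small that the least singular value is at worst halved. The matrix of difference quotients is a moderate matrix times a submatrix of $\Phi$. Hence the $\rho$-th singular value of $\Phi$ is visible.

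Every relation lies in $\ker\Phi$, and the relations have dimension $J-\rho$. So they form exactly $\ker\Phi$, and the projector can be estimated. □

**Lemma 6**

*Let $\ell<L$ and let $(v,v')$ be admissible. One can find all pairs $\pm\lambda_i$ exactly and, for either orientation of each node, estimate $y_i$.*

**Proof:**

Define
$$K_d=\{\kappa\in K:\ \kappa_i=0\text{ whenever }|\lambda_i|^2>d\}.$$
Let $I_d$ be the set of coordinates on which some vector of $K_d$ is nonzero, and put
$$U_d=\{x\in\mathbb R^n:\ (Wx)_i=0\text{ for all }i\notin I_d\}.$$
We have $I_0=\emptyset$. By (ii), each column of $V$ is a combination of the others, so $I_{2D^2}$ contains every node. Call $i$ *new at $d$* if $i\in I_d\setminus I_{d-1}$. Every node is new at exactly one $d\ge1$.

Let $X\in\mathcal S_d$, with $\kappa$ as in (1). Averaging the two inequalities (2) gives $|\alpha|^2+|\lambda_i|^2\le d$ for every exponent $\alpha$ of $\kappa_i$. For $d=0$ this forces $\kappa=0$. For $d\ge1$ it gives $\kappa^{(0)}\in K_d$, and $\kappa^{(\alpha)}\in K_{d-1}$ for $\alpha\neq0$.

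Thus all coefficients of $X$ lie in $U_d$. Moreover, for $d\ge1$ and $i\notin I_{d-1}$ we have $(WX)_i=\kappa^{(0)}_i\psi_i$. It follows that a coefficient $X_\alpha$ with $\alpha\ne0$ lies in $U_{d-1}$ unless $\alpha=\pm\lambda_i$ for a node $i$ new at $d$. For such a node,
$$X_{\pm\lambda_i}\equiv\kappa_i^{(0)}\,c_i^{\pm1}\,W^+e_i\pmod{U_{d-1}}, \tag{4}$$
where $e_i$ is the $i$-th unit vector.

Conversely, for $i\in I_d$, Cramer's rule gives a moderate integer vector $\kappa\in K_d$ with $\kappa_i\neq0$. Then
$$X^{[i]}=W^+(\psi_j\kappa_j)_{j\le m}$$
is a moderate element of $\mathcal S_d$, and its coefficient at $\lambda_i$ is $\kappa_ic_iW^+e_i$. The constant vectors in $\ker W$ also belong to $\mathcal S_d$. Hence the coefficients of the elements of $\mathcal S_d$ span $U_d$.

Let $C_{d,\alpha}$ be the block of $n$ rows belonging to the exponent $\alpha$ in the projector onto $\mathcal S_d$. By Lemma 5 it can be estimated. The matrix $\sum_\alpha C_{d,\alpha}C_{d,\alpha}^T$ has range $U_d$, and its quadratic form is
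$$x\longmapsto\sum_\alpha\ \max_{X\in\mathcal S_d,\ \|X\|\le1}(x\cdot X_\alpha)^2 .$$
A unit vector $x\in U_d$ can be written as $x'+\sum_{i\in I_d}(Wx)_iW^+e_i$, where $x'$ is its orthogonal projection onto $\ker W$. Taking the scalar product with $x$ shows that $\|x'\|$ or one of the numbers $x\cdot W^+e_i$, $i\in I_d$, is visible. Using the symmetry $x'$ or $X^{[i]}$, we see that the quadratic form is visible at $x$. So the projector $\Pi_d$ onto $U_d$ can be estimated.

For $d\ge1$ and $\alpha\ne0$, estimate the Frobenius norm
$$\eta_d(\alpha)=\|(\mathrm{Id}-\Pi_{d-1})C_{d,\alpha}\|.$$
It is zero unless $\alpha=\pm\lambda_i$ for a node new at $d$. In that case it is visible, by (4) applied to $X^{[i]}$, because the distance from $W^+e_i$ to $U_{d-1}$ is at least $1/\|W\|$. This identifies all frequencies exactly.

Finally, (4) gives
$$c_i^2=\frac{\eta_d(\lambda_i)}{\eta_d(-\lambda_i)},$$
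so $y_i=c_i/(1+c_i)$ can be estimated. Reversing the node replaces $(\lambda_i,c_i)$ by $(-\lambda_i,1/c_i)$, in agreement with this formula. Each $\Pi_d$ is computed directly from its own list, so errors do not accumulate with $d$. □

We can now state and prove the main result.

**Theorem**

*There is a randomized algorithm for loading with membership queries that runs in time polynomial in $N,M,B,k,p$ and the size of the task, and has the following property.*

*For all tapering weight matrices within the bounds $N,M,Q$, and all $B$ and $k$, there is an exceptional set of threshold vectors of Lebesgue measure at most $2^{-k}$. Suppose that the teacher's thresholds lie in $[-M,M]$ and outside this set, and that both responses occur in the task. Then, with probability at least $3/4$, the algorithm returns a network with rational parameters such that:*

*(a) it has the teacher's depth and widths and, up to relabelling, exactly the teacher's matrices $W_1,\dots,W_L$;*

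*(b) its remaining parameters are within $2^{-p}$ of those of a network with the same hidden weights that gives the teacher's response to every stimulus in $\mathbb R^{n_0}$;*

*(c) it gives the teacher's response to every $B$-bit stimulus, and in particular it performs the task.*

*If $n_L\ge3$, the network in (b) is the relabelled teacher with $f$ multiplied by a positive constant.*

**Proof:**

Take the exceptional set of Lemma 3. Bisect the segment between two stimuli of the task with different responses. The nested segments converge to a zero $x^0$ of $f$, which we can compute to any precision. Its state is good. We now describe stage $\ell$, assuming $\varepsilon$-accurate data.

*I) Choice of planes.* Choose $v,v'$ independently and uniformly from $\{1,\dots,R\}^n$. We need two properties:

- the numbers $A_i\cdot v$ are nonzero and have distinct absolute values;
- the $n+1$ pairs $(v,v'),(v,v'+e_1),\dots,(v,v'+e_n)$ are admissible.

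The rows $A_i$ are independent. So these properties hold outside the zero set of a nonzero polynomial in $(v,v')$ of degree at most $(n+2)m^2\le N^3$. By the Schwartz–Zippel lemma, the probability of a failure in any of the at most $N$ stages is at most $N^4/R=1/4$. Assume that none occurs. (A clock enforces the time bound in the other case.)

*II) Frequencies.* Use Lemma 5 to test whether the largest monomial list has a nonzero relation. This happens exactly when $\ell=L$, since a translate of $Z$ fits in $[0,ND]^2$.

If $\ell<L$, apply Lemma 6 to each of the $n+1$ planes.

If $\ell=L$, find for each plane the smallest box that has a nonzero relation. By Lemma 5(b), its relations are spanned by a monomial multiple of $P$. So we can estimate the normalized coefficient vector of this polynomial, up to sign. The coefficients at the vertices of its Newton polygon are visible by (3), and those outside the polygon are zero. Keep the exponents whose estimated coefficients exceed half the visible bound in absolute value. Their convex hull is exactly a translate of $Z$, and its edges give the $\pm\lambda_i$.

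*III) Weights.* In both cases we have found $m$. Orient each node so that $A_i\cdot v>0$, and match the nodes between planes by this number. Subtracting the second coordinate of $\lambda_i$ for $(v,v')$ from that for $(v,v'+e_j)$ gives $A_{ij}$. Thus $W$ is known exactly. If $\ell<L$, Lemma 6 has also estimated $y^\ell$, and we pass to the next stage.

*IV) The top of the network.* Let $\ell=L$ and put $b_i=a_iy_i(1-y_i)$. These numbers are visible. For $\tau\in\mathbb R^m$ and $\zeta_i=e^{\tau_i}-1$, direct calculation gives
$$g(W^+\tau)=\sum_i\frac{b_i\zeta_i}{1+y_i\zeta_i}. \tag{5}$$
Lemma 4 estimates $\nabla g(0)/|g_s(0)|$. We divide $f$ by the positive number $|g_s(0)|$, which is visible and moderate, and keep the same notation. Then $b=(W^+)^T\nabla g(0)$ can be estimated.

For $i\ne j$, set $\tau_i$ to a sufficiently small visible number and all coordinates other than $i,j$ to zero. By Lemma 4 with $w=W^+e_j$, estimate the value of $\tau_j$ at which (5) vanishes. By (5), $\zeta_j$ is then visible too, and
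$$\frac{y_i}{b_i}+\frac{y_j}{b_j}=-\frac1{b_i\zeta_i}-\frac1{b_j\zeta_j}. \tag{6}$$
If $m\ge3$, these pairwise sums determine each $y_i/b_i$, so we can estimate every $y_i$.

If $m=2$, we learn only $\chi=y_1/b_1+y_2/b_2$. This is enough. The denominators in (5) are positive for all real $\tau$, and clearing them leaves
$$b_1\zeta_1+b_2\zeta_2+b_1b_2\chi\,\zeta_1\zeta_2 .$$
Hence all states with the same $b$ and $\chi$ give the same responses everywhere. We replace $y_i$ by $\frac12+\omega\operatorname{sgn}b_i$, where $\omega$ is chosen to preserve $\chi$. This $\omega$ can be estimated. It is the average of the two numbers $(y_i-\frac12)\operatorname{sgn}b_i$ with weights proportional to $1/|b_i|$, so the new values remain at visible distance from 0 and 1. The replacement multiplies (5) by a factor of at least $\prod_i\min(y_i,1-y_i)$, which is visible.

In either case we finish by computing
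$$a_i=\frac{b_i}{y_i(1-y_i)},\qquad\theta_{L+1}=-\sum_ia_iy_i,\qquad\theta_j=\sigma^{-1}(y^j)-W_jy^{j-1}\quad(1\le j\le L),$$
with $y^0=x^0$. For exact data these formulas define the network in (b).

*V) Precision.* Each stage, and the final computation, multiplies the error by at most $2^{\nu^C}$ for one absolute constant $C$. The total factor is at most $2^{N\nu^C}$. So it suffices to start with $x^0$ known to $p+\mathrm{poly}(\nu)$ bits. This also keeps the error below the visible bounds required by the lemmas. Every stage handles polynomially many lists of polynomial length at this precision. This proves the time bound, (a) and (b).

By Lemma 3(b) and step IV, the output of the network in (b) is visible at every $B$-bit stimulus. On $[-1,1]^{n_0}$, that output has a moderate Lipschitz constant with respect to the parameters. A further $\mathrm{poly}(\nu)$ bits of precision therefore give (c). □

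**Corollary 1**

*Take any tapering network with weights quantized as above, for example Judd's triangle of any depth at least 2 with nonzero weights. Draw each threshold independently and uniformly from an arbitrary subinterval of $[-M,M]$ of length $\xi\le1$. With probability at least $1-\eta$ over the thresholds, the conclusions of the Theorem hold, in time polynomial in $N,M,B,p,\log(1/\xi),\log(1/\eta)$ and the size of the task.*

**Proof:**

The density of the threshold vector is at most $\xi^{-N}$. Apply the Theorem with $k=\lceil N\log_2(1/\xi)+\log_2(1/\eta)\rceil$. □

Our last statement shows that tapering networks lose no Boolean computing power, and that queries outside the Boolean cube are essential. Gerault et al. (2025) observed the power of such queries against ReLU implementations of ciphers.

**Corollary 2**

*Every Boolean circuit is simulated on binary stimuli, padded with dummy inputs, by a tapering network with $Q=1$ and polynomially bounded $N$ and $M$. The simulation holds for all thresholds in a cube of side 1. Consequently, if pseudorandom functions exist, no polynomial time algorithm restricted to binary queries can, under the hypotheses of the Theorem, produce an efficiently evaluable classifier satisfying (c).*

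**Proof:**

Write the circuit in at least two layers of two-input OR and NAND gates, using OR with equal inputs to copy a wire. Add dummy nodes and inputs so that the widths strictly decrease. Let $N$ be the resulting size and put $c=4N^3+8$. Give an OR node with inputs $y,y'$ the argument $c(2y+2y'-1)$, and a NAND node the argument $c(3-2y-2y')$. Dummy nodes get the argument 0.

For each weight matrix, conditions (i) and (ii) hold outside the zero set of a nonzero polynomial of degree at most $2N^2$. We can therefore enforce them by adding integers from $[0,2N^2]$ to the entries.

Suppose that the inputs of a gate are within $1/8$ of their Boolean values. The original argument then has the correct sign and absolute value at least $c/2$. The added weights change it by at most $2N^3$, and we allow the threshold to move by at most 1. The argument keeps its sign and has absolute value at least 3. Since $\sigma(-3)<1/8$, induction over the layers proves the simulation.

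Apply this to a circuit computing a pseudorandom function (Goldreich et al. 1986). The cube contains non-exceptional thresholds, and binary queries can be answered from the function alone. Items of both classes are found by random sampling. A learner satisfying (c) would predict the function at a fresh random stimulus and so distinguish it from a random function, as in the argument of Valiant (1984). □
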